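# Inference for Nonparametric Performative Prediction: The Sharp Smoothness Threshold and Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing limit theorems and efficiency bounds for performatively stable equilibria concern predictors with a fixed number of parameters. We study the case where each player deploys an arbitrary bounded function of $p$ covariates, the distribution map is unknown, and the equilibrium predictors are Hölder smooth of order $s$. We show that $s=p/2$ is the threshold for root-$n$ inference on averages of the equilibrium. For $s>p/2$ we construct an asymptotically normal and efficient estimator, together with asymptotically exact confidence intervals. It allows nonlinear feedback and covariate shift, fits no model of the distribution map, and requires no exchange of data between players. The efficient influence function is never estimated, and in this model it cannot be estimated uniformly. For $s<p/2$ no adaptive sequence of deployments achieves the root-$n$ rate, even when retraining is an affine contraction. For feedback with an $L^2$-Lipschitz derivative, the minimax error is $n^{-\min\{s/p,\,1/2\}+o(1)}$ for every $s>0$.

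## 1 Introduction

In *performative prediction*, deploying a predictor $\theta$ changes the distribution $\mathcal D(\theta)$ of the data on which it is evaluated [1]. Lenders are a standard example: their risk scores determine who applies, on what terms, and who repays. When $m$ lenders share a market, the data of each depend on the scores of all [2]. Retraining comes to rest at a *performatively stable equilibrium*,
$$
\theta_{PS}^i=\arg\min_{\theta^i}\ \mathbb E_{Z^i\sim\mathcal D_i(\theta_{PS})}\,\ell_i(\theta^i,\theta_{PS}^{-i},Z^i),\qquad i\in[m].
$$
A lender or regulator may want a confidence interval for a summary of this equilibrium, such as the mean score of a group or the default rate.

Zhang, Hou and Zhang [3] develop a common inference framework for one and several players. They prove that empirical repeated retraining is asymptotically normal and efficient for the retraining iterates. Their predictors have a fixed finite dimension, and their variance estimate uses a correctly specified parametric model of $\mathcal D$. Predictors used in practice are often flexible regression functions. We ask whether efficient inference remains possible for them without a model of the distribution map.

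On a fixed distribution, one would remove the bias of a flexible fit using an estimated influence function. Under performativity, the influence function involves the inverse adjoint of the derivative of the feedback. This is an unknown operator on a function space, and a deployment reveals only a noisy image of one direction. We determine how much smoothness of the equilibrium compensates for this.

### 1.1 Overview of our results

The target is $\psi=\langle v,\theta_{PS}\rangle$ for a known square-integrable weight $v\ne0$. The budget is $n$ observations, collected under adaptively chosen deployments. We assume that the equilibrium is $s$-smooth in the covariates. No such smoothness is assumed for $v$, the covariate density, or the response to other predictors.

#### 1.1.1 Smooth equilibria

Our method, *multiscale antithetic retraining*, splits a proposed correction into resolution bands and deploys each band separately, with both signs.

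**Theorem 1 (Efficient inference, informal).** *Suppose that the expected gradient is strongly monotone with a Lipschitz derivative, and that $s>p/2$. There is an estimator, using polylogarithmically many distinct deployments, such that*
$$
\sqrt n(\hat\psi-\psi)\xrightarrow{d}N(0,\sigma^2).
$$
*The variance can be estimated consistently. Under a nondegeneracy condition, no adaptive protocol has smaller local asymptotic minimax risk.*

#### 1.1.2 Rough equilibria

Below the threshold, a fine-scale feature of the equilibrium can pass through the feedback loop many times before it affects $\psi$. Each passage costs a constant factor in its effect and a polynomial factor in its detectability.

**Theorem 2 (Minimax rate, informal).** *If $s<p/2$, every protocol has worst-case error at least $n^{-s/p-o(1)}$. This holds already for one player with squared loss, uniform covariates and an affine contractive retraining map. The exponent is attained when the derivative of the feedback is Lipschitz in $L^2$.*

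In that affine model, $\psi$ would be root-$n$ estimable without any smoothness if the linear part of the feedback were known. The threshold is therefore caused by the unknown feedback.

### 1.2 Related Work

**Performative prediction.** Stability was introduced in [1] and extended to games in [2]. Cutler, Díaz and Drusvyatskiy [4] prove asymptotic normality and local minimax optimality of averaged stochastic approximation for the stable point. Li et al. [5] and Gao et al. [6] obtain confidence regions for retraining, estimating the feedback by coordinate perturbations and score matching. These inference results, like those of [3], are for a fixed finite-dimensional parameter. Our variance is the infinite-dimensional form of the one in [4]. Mofakhami, Mitliagkas and Gidel [7] and Hardt [8] study convergence of retraining in spaces of prediction functions. To our knowledge, neither the root-$n$ threshold nor the minimax rate for equilibrium functionals was known in that setting.

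**Estimation of functionals.** Debiased machine learning [9] relies on estimating the nuisance functions in the influence function. For missing-data functionals, Robins et al. [10] show that root-$n$ estimation requires two smoothness indices to sum to at least $p/2$. Sending one index to zero suggests our threshold. Their lower bound then becomes $n^{-2s/(2s+p)}$, which is polynomially smaller than the rate $n^{-s/p}$ found here. Mou, Pananjady and Wainwright [11] analyze projection and averaging for linear fixed-point equations in Hilbert space. The main difficulty in our upper bound is the nonlinearity.

**Techniques.** Several ingredients come from elsewhere:

- Finite-difference Newton steps are standard in numerical analysis [12].
- Alternating Newton steps with smoothing is the Nash–Moser device [13].
- Converting data to Gaussian observations by rejection follows the idea of rejection kernels [14].
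- Our lower bound iterates an information inequality for adaptively chosen statistics, as used by Russo and Zou [15].

### 1.3 Notation and Definitions

Let $\mathcal H=L^2([0,1]^p)^m$, with inner product $\langle f,g\rangle=\sum_i\int f^ig^i$ and norm $\|\cdot\|$. For $q\in\{2,\infty\}$ put $|f|_q=\max_i\|f^i\|_{L^q}$. The projection in $\mathcal H$ onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. Throughout,
$$
\theta^*=\theta_{PS},\qquad \beta=s/p,\qquad R=\lceil\log^2n\rceil,
$$
and $n$ is sufficiently large. Unless stated otherwise, constants $c,C>0$ depend only on $v$ and on fixed model and tuning constants. We write $a\preceq b$ if $a\le CR^Cb$.

A quantity is *negligible* if it is $O(e^{-cR})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A negligible quantity remains so after multiplication by a power of $n$.

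## 2 Preliminaries

### 2.1 Problem Setup

The players deploy a profile in $\Theta=\{\theta\in\mathcal H:|\theta|_\infty\le1\}$. An observation is $Z=(Z^1,\dots,Z^m)\sim\mathcal D(\theta)$, where $Z^i=(X^i,Y^i)$ and $X^i\in[0,1]^p$. Its components may be dependent.

Player $i$ computes a residual $W^i$, the derivative of her loss with respect to her own prediction $\theta^i(X^i)$. For squared loss, $W^i=\theta^i(X^i)-Y^i$. Define the expected gradient $G(\theta)\in\mathcal H$ by
$$
\langle G(\theta),f\rangle=\mathbb E_\theta\,\Gamma(f),\qquad \Gamma(f)=\sum_{i=1}^mW^if^i(X^i).
$$
For convex losses, an interior stable equilibrium is a zero of $G$.

**Assumption 1.** Fix $q\in\{2,\infty\}$, $0<\mu\le1/2$ and $L,B\ge2$.

1. *(Boundedness)* Under every deployment, $|W^i|\le B$ and $X^i$ has a density bounded by $B$.
2. *(Differentiability)* There are operators $J(\theta)$ on $\mathcal H$ such that, for $\theta,\theta'\in\Theta$,
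$$
G(\theta)-G(\theta')=\int_0^1J\big(\theta'+t(\theta-\theta')\big)(\theta-\theta')\,dt,\qquad \|J(\theta)-J(\theta')\|_{\rm op}\le L|\theta-\theta'|_q .
$$
3. *(Strong monotonicity)* $\|J(\theta)\|_{\rm op}\le L$ and $\langle J(\theta)f,f\rangle\ge\mu\|f\|^2$ for all $f\in\mathcal H$.
4. *(Smooth equilibrium)* $G(\theta^*)=0$ for some $\theta^*$ with $|\theta^*|_\infty<1/2$ whose components have $C^s$ Hölder norm at most $B$.

Let $\mathfrak D_q$ be the class of problems satisfying Assumption 1. Then $\mathfrak D_2\subset\mathfrak D_\infty$. Condition 3 plays the role of the compatibility condition in [2, 3] and makes $\theta^*$ unique.

**Example 1.** Suppose $G_i(\theta)(x)=\Phi_i(x,\theta(x),(\mathcal S\theta)(x))$. Here $\Phi_i$ has bounded first and second derivatives in its last two arguments, and $\mathcal S$ is a linear spillover operator bounded on both $L^2$ and $L^\infty$. The chain rule gives condition 2 with $q=\infty$. This covers logistic losses, nonlinear reactions to one's own score, and deployment-dependent covariate densities. Affine maps satisfy condition 2 with $q=2$.

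A *protocol* chooses $\theta_1,\dots,\theta_n\in\Theta$ sequentially, possibly at random. It receives one fresh observation from each $\mathcal D(\theta_t)$ and returns $\hat\psi$. We put
$$
J=J(\theta^*),\qquad \alpha=(J^*)^{-1}v,\qquad \sigma^2=\operatorname{Var}_{\theta^*}\Gamma(\alpha),
$$
where $J^*$ is the adjoint of $J$. The inverse exists by the Lax–Milgram theorem.

### 2.2 Multiscale Spaces

Divide the cube into $d_j=2^{pj}$ dyadic cells. Let $V_j\subset\mathcal H$ consist of the profiles that are polynomials of degree at most $\lfloor s\rfloor$ on each cell. Write $P_j$ for the orthogonal projection onto $V_j$, and set $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$.

Rescaling a fixed polynomial basis gives an orthonormal basis $\mathcal B_j$ of $V_j$. Each element is supported on one cell of one player and is bounded by $C\sqrt{d_j}$. Scaling and Taylor's theorem give
$$
|P_jf|_q\le C|f|_q,\qquad |P_jf|_\infty\le C\sqrt{d_j}\max_{\phi\in\mathcal B_j}|\langle\phi,f\rangle|,\qquad |\theta^*-P_j\theta^*|_\infty\le Cd_j^{-\beta}. \tag{1}
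$$

Fix $\kappa>0$ with $1-\kappa>1/(2\beta+1)$. When $\beta>1/2$, require also $(1-\kappa)\beta>1/2$. Let $\bar j$ be the largest level with $d_{\bar j}\le n^{1-\kappa}$, and abbreviate
$$
d=d_{\bar j},\qquad V=V_{\bar j},\qquad P=P_{\bar j},\qquad J_V=PJ|_V .
$$

For $0<a<\beta/(2\beta+1)$, let $j(a)\le\bar j$ be the largest level with $d_{j(a)}\le n^{a/\beta}$, and set
$$
\mathcal C_a=\{\theta\in V_{j(a)}:|\theta|_\infty\le3/4\}.
$$
An *$a$-pilot* is a point $\bar\theta\in\mathcal C_a$ with $|\bar\theta-\theta^*|_q\le Cn^{-a}$.

## 3 Smooth Stable Equilibria

### 3.1 Multiscale Antithetic Retraining

To motivate the method, consider ordinary retraining on a space of dimension $d$. A direct expansion leaves an approximation error $d^{-\beta}$ and a quadratic remainder $d/n$. Both are $o(n^{-1/2})$ only if $\beta>1$.

We arrange instead that the error of the iteration is close to an odd function of Gaussian noise. Such a function has mean zero and small fluctuations in each fixed direction, even when its norm is large. What remains is the interaction between signal and noise. Deploying bands separately confines this interaction to one band at a time, where it is at most about $d_j^{-\beta}\sqrt{d_j/n}$. This leads to the condition $\beta>1/2$.

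The sampling noise is neither symmetric nor independent of the deployment, so we first transform it. Put
$$
N_0=\lfloor n/R^8\rfloor,\qquad N_1=\lfloor n/R^{19}\rfloor,\qquad M=R^{16},\qquad\gamma=\mu/L^2 .
$$

**Lemma 1 (Gaussian conversion).** *For $N\in\{N_0,N_1\}$ there are a known $\tau_N$ with $\tau_N^2\le CR^6/N$ and a randomized map $\mathbb G_N$ from $N$ observations to $V$, with output norm at most $n^C$, that have the following property. Suppose the observations are i.i.d., $|W^i|\le B$, and each $X^i$ falls in each finest cell with probability at most $2B/d$. Define $b\in V$ by $\langle b,f\rangle=\mathbb E\Gamma(f)$ for $f\in V$. Then the law of the output is within negligible total variation distance of $N(b,\tau_N^2I_V)$.*

Write $\hat G(\theta)$ for the result of deploying $\theta$ and applying $\mathbb G_{N_1}$ to $N_1$ fresh observations. Take $(q,\lambda)=(\infty,R^{15})$ if $\beta>1/2$, and $(q,\lambda)=(2,1/R)$ otherwise. Define
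$$
\tau_0=\tau_{N_0},\qquad \tau_1=\frac{\tau_{N_1}}{\lambda}\sqrt{\frac{\bar j+1}{2}},\qquad\tau=\tau_0+\tau_1\preceq n^{-1/2},
$$
$$
\mathcal K=\Big\{u\in V:\ |Q_ju|_q\le R\big(n^{-a}+\tau\sqrt{d_j}\big)\ \text{ and }\ |Q_ju|_\infty\le\tfrac1{4\lambda}\ \text{ for all }j\le\bar j\Big\}.
$$
The second constraint keeps all deployments below inside $\Theta$.

> **Algorithm 1: Antithetic Correction**
>
> **Input:** An exponent $a$, a point $\bar\theta\in\mathcal C_a$ and a vector $\tilde b\in V$.
>
> **Step 1:** Set $u_0=0$. For $t=0,\dots,R-1$, compute
> $$u_{t+1}=\Pi_{\mathcal K}\Big[u_t-\gamma\tilde b-\gamma\sum_{j=0}^{\bar j}\frac{\hat G(\bar\theta+\lambda Q_ju_t)-\hat G(\bar\theta-\lambda Q_ju_t)}{2\lambda}\Big].$$
> **Step 2:** Return $\bar\theta+u_R$.

A first approximation to $\theta^*$ comes from the projected iteration
$$
x_0=0,\qquad x_{t+1}=\Pi_{\mathcal C_a}\big(x_t-\gamma\hat G(x_t)\big),\qquad t<R. \tag{2}
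$$

> **Algorithm 2: Multiscale Antithetic Retraining** (for $\beta>1/2$)
>
> **Input:** A number $\chi$ with $1/2<\chi<2\beta/(2\beta+1)$.
>
> **Step 1:** Run (2) with $a=1/4$. Set $y=x_R$ and $w=1/4$.
>
> **Step 2:** While $w<1/2$, do the following. Set $a=\chi w$ and $\bar\theta=\Pi_{\mathcal C_a}y$. Obtain $\tilde b$ by applying $\mathbb G_{N_0}$ to fresh observations at $\bar\theta$. Replace $y$ by the output of Algorithm 1, and $w$ by $\min\{2a,1/2\}$.
>
> **Step 3:** Set $a=\chi/2$ and $\bar\theta=\Pi_{\mathcal C_a}y$. Collect $n_0=n-\lceil2n/R\rceil$ observations at $\bar\theta$.
>
> **Step 4:** Independently for $r\in[M]$, draw a uniformly random ordered tuple of $N_0$ distinct observations from Step 3. Apply $\mathbb G_{N_0}$ to get $\tilde b_r$, and run Algorithm 1 to get $y_r$.
>
> **Step 5:** Return $\hat\psi=M^{-1}\sum_r\langle v,y_r\rangle$.

Since $2\chi>1$, Step 2 ends after a bounded number of passes. Steps 1 and 2 together use at most $n/R$ observations, and so does Step 4. The number of distinct deployments is $O(R^{18})$.

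The sets $\mathcal C_a$ and $\mathcal K$ are products over players, and the $i$th component of $\mathbb G_N$ uses only the data of player $i$. The players therefore share only a schedule, a random seed and their final scalar contributions to $\hat\psi$.

### 3.2 Consistency and Asymptotic Normality

The limit distribution requires continuity of the noise at the equilibrium.

**Assumption 2.** As $|\theta-\theta^*|_\infty\to0$, the law of $(X^i,W^i)_{i\in[m]}$ under $\theta$ converges weakly to its law under $\theta^*$.

**Theorem 3 (Consistency and Asymptotic Normality).** *Let $s>p/2$ and $\alpha_V=(J_V^*)^{-1}Pv$. Let $\Gamma_k$ denote $\Gamma$ evaluated at the $k$th observation of Step 3. Uniformly over $\mathfrak D_\infty$,*
$$
\hat\psi-\psi=-\frac1{n_0}\sum_{k=1}^{n_0}\big\{\Gamma_k(\alpha_V)-\mathbb E_{\bar\theta}\Gamma(\alpha_V)\big\}+\mathrm{Rem}_n,\qquad \mathbb E\,\mathrm{Rem}_n^2\le\frac{C}{nR^2}. \tag{3}
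$$
*In particular, $\sup_{\mathfrak D_\infty}\mathbb E(\hat\psi-\psi)^2\le C/n$. For each problem that also satisfies Assumption 2,*
$$
\sqrt n(\hat\psi-\psi)\xrightarrow{d}N(0,\sigma^2),\qquad n\,\mathbb E(\hat\psi-\psi)^2\to\sigma^2 .
$$

The theorem extends to outcomes of the equilibrium population, such as its default rate or average loss.

**Corollary 1 (Equilibrium outcomes).** *Let $s>p/2$ and let Assumption 1 hold. Let $h(\theta,Z)$ be bounded and observed, and put $H(\theta)=\mathbb E_\theta h$. Suppose that $\|\nabla H(\theta)\|\le L$, that $\|\nabla H(\theta)-\nabla H(\theta')\|\le L|\theta-\theta'|_\infty$, and that Assumption 2 holds jointly with $h$. Then $H(\theta^*)$ has a root-$n$ asymptotically normal estimator with variance*
$$
\operatorname{Var}_{\theta^*}\big\{h-\Gamma\big((J^*)^{-1}\nabla H(\theta^*)\big)\big\}.
$$

#### 3.2.1 Estimation of the Variance

The variance depends on $\alpha$, but replication estimates it directly. Run Algorithm 2 independently $K=\lceil\log n\rceil$ times, each with budget $\lfloor n/K\rfloor$. Let $\bar\psi$ and $\hat S^2$ be the sample mean and sample variance of the outputs.

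**Theorem 4 (Confidence intervals).** *Let $s>p/2$, let Assumptions 1 and 2 hold, and suppose $\sigma>0$. Then $\sqrt n(\bar\psi-\psi)\xrightarrow{d}N(0,\sigma^2)$ and $n\hat S^2/K\xrightarrow{P}\sigma^2$. Hence the interval $\bar\psi\pm z_{1-\delta/2}\hat S/\sqrt K$ has coverage tending to $1-\delta$.*

### 3.3 Efficiency

We compare $\sigma^2$ with the risk of all protocols, including those that pool the players' data. The next assumption ensures that suitable local submodels exist. Let $p_\theta^i$ be the density of $X^i$, and put $\Sigma_\theta^i(x)=p_\theta^i(x)\operatorname{Var}_\theta(W^i\mid X^i=x)$.

**Assumption 3.**

1. The players' observations are independent under each deployment.
2. The functions $\Sigma^i_\theta$ are bounded below by a positive constant and converge in measure to $\Sigma^i_{\theta^*}$ as $\|\theta-\theta^*\|\to0$.
3. $|G(\theta)|_\infty\to0$ as $|\theta-\theta^*|_\infty\to0$.

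**Theorem 5 (Local minimax bound).** *Let Assumptions 1 and 3 hold, and let $\eta>0$. There is a path of distribution maps $\mathcal D_t$ through $\mathcal D_0=\mathcal D$, satisfying Assumption 1 with constants that tend to the original ones as $t\to0$, such that every sequence of protocols satisfies*
$$
\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le c/\sqrt n}n\,\mathbb E_t(\hat\psi-\psi_t)^2\ \ge\ \sigma^2-\eta .
$$
*Here $\psi_t$ is the target under $\mathcal D_t$. If $s>p/2$ and Assumption 2 holds, the left side equals $\sigma^2$ for Algorithm 2, run with slightly relaxed constants.*

**Remark 1.** The procedure uses knowledge of $s$, $\mu$ and $L$. Its logarithmic factors were chosen to simplify the proofs. It establishes what is attainable asymptotically, and we make no claim about its performance at practical sample sizes.

## 4 Rough Stable Equilibria

### 4.1 Lower Bound

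Call a problem *affine* if the losses are squared errors, the covariates are uniform, the outcomes lie in $\{-1,1\}$, and the regression function under deployment $\theta$ is $T(\theta)=T(0)+A\theta$ with $\|A\|_{\rm op}\le1/2$. Then $G(\theta)=\theta-T(\theta)$, and population retraining iterates the map $T$.

**Theorem 6 (Lower bound).** *Let $\beta<1/2$, $v\neq0$ and $k\ge1$. There is $c_k>0$ such that, for all large $n$ and every protocol, some affine problem in $\mathfrak D_2$ satisfies*
$$
\mathbb P\Big(|\hat\psi-\psi|\ge c_k\,n^{-\beta(k+1)/(k+2\beta)}\Big)\ge\frac13 .
$$
*The same statement with $k=0$, which has rate $n^{-1/2}$, holds for every $\beta>0$.*

For $k\ge1$ the exponent is less than $1/2$, and it tends to $\beta$ as $k\to\infty$.

**Remark 2.** In these problems, population retraining started at zero reaches $\theta^*$ after $k+1$ rounds. The bound therefore also applies to the finite-round targets studied in [3, 5, 6]. For $s<p/2$, root-$n$ estimation fails from the second round on.

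The same construction shows that the influence function cannot be learned uniformly, however smooth the equilibrium is.

**Proposition 1.** *For every $s>0$ and $v\ne0$ there is $c>0$ such that, for every $n$, every protocol estimating $\alpha$ has $\sup_{\mathfrak D_2}\mathbb E\|\hat\alpha-\alpha\|\ge c$.*

### 4.2 The Minimax Rate

A single antithetic correction attains the limiting exponent in Theorem 6.

**Theorem 7 (Minimax rate).** *For every $s>0$ and $v\ne0$,*
$$
\inf_{\rm protocols}\ \sup_{\mathfrak D_2}\ \big\{\mathbb E(\hat\psi-\psi)^2\big\}^{1/2}=n^{-\min\{s/p,\,1/2\}+o(1)} .
$$

Theorems 3 and 6 place the root-$n$ threshold at $p/2$ for both $\mathfrak D_2$ and $\mathfrak D_\infty$. We do not determine the subpolynomial factor for $s\le p/2$, or the exact exponent over $\mathfrak D_\infty$ in that range.

## 5 Special Case: Single-player Performative Prediction

Take $m=1$, squared loss and uniform covariates, and let $T(\theta)=\mathbb E_\theta[Y\mid X=\cdot\,]$. Suppose the derivative $A$ of $T$ at $\theta^*$ has norm less than one. Then
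$$
\alpha=\sum_{k\ge0}(A^*)^kv,\qquad\sigma^2=\mathbb E_{\theta^*}\big[\alpha(X)^2(Y-\theta^*(X))^2\big].
$$
The $k$th term of $\alpha$ accounts for sampling error that passes $k$ times through the feedback loop.

If $T$ is affine and $A$ is known, then $\psi=\langle\alpha,T(0)\rangle$. The sample mean of $\alpha(X)Y$ under the zero predictor estimates it at the root-$n$ rate, with no smoothness assumption. This includes the non-performative case $A=0$. If $A$ is unknown, the same rate is available for $s>p/2$ by Theorem 3, and is unattainable for $s<p/2$ by Theorem 6.

## A Theoretical proofs

### A.1 Smooth equilibria

#### A.1.1 Proof of Lemma 1

An element of $\mathcal B_{\bar j}$ is specified by a cell and a *type*, meaning a player and a polynomial index. There are $k_0=O(1)$ types. Give each type $R^2+1$ separate batches of observations. The batch sizes are independent Poisson variables with mean
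$$
\nu=\frac{N}{2k_0(R^2+1)}\ge d .
$$
If the total size exceeds $N$, return zero. This has negligible probability, so we may analyze the construction with an unlimited supply of observations.

For $\phi\in\mathcal B_{\bar j}$ and batch $r\in\{0,\dots,R^2\}$ of its type, let $S_r(\phi)$ be $\nu^{-1}$ times the sum of $\Gamma(\phi)$ over the batch. By Poisson splitting across cells, all these variables are independent. Each is compound Poisson with mean $b_\phi=\langle b,\phi\rangle$, variance at most $C/\nu$, and jumps at most $C\sqrt d/\nu\le C/\sqrt\nu$. Bernstein's inequality gives
$$
\mathbb P\big(|S_r(\phi)-b_\phi|>y/\sqrt\nu\big)\le2e^{-cy},\qquad y\ge1. \tag{4}
$$

Fix $\phi$ and put $\tau_N=4R^2/\sqrt\nu$. For $r\ge1$, let $\delta_r$ be $(S_r-S_0)/\tau_N$ clipped to $[-1/(2R),1/(2R)]$. Make up to $R$ trials, each using $R$ fresh values, relabelled $\delta_1,\dots,\delta_R$. In a trial, draw a standard normal $g$ conditioned on $|g|\le R$, and accept it with probability
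$$
\frac12\sum_{l=0}^R\frac{g^l\,\delta_1\cdots\delta_l}{l!}.
$$
Since $|g\delta_r|\le1/2$, this number lies in $[1/6,5/6]$. Return $S_0+\tau_Ng$ as the coefficient of $\phi$, using the first accepted $g$. If all trials fail, which has negligible probability, return $S_0$.

Condition on $S_0$. By (4), w.o.p. the number $\delta=(b_\phi-S_0)/\tau_N$ satisfies $|\delta|\le1/(4R)$. On that event the $\delta_r$ are i.i.d., and by (4) their mean differs negligibly from $\delta$. Given $g$, the acceptance probability is therefore $e^{g\delta}/2$ up to a uniformly negligible error.

The accepted value thus has density proportional to $e^{-g^2/2}(e^{g\delta}+\text{negligible})$ on $[-R,R]$. This is within negligible total variation distance of $N(\delta,1)$. Hence the returned coefficient is within negligible distance of $N(b_\phi,\tau_N^2)$.

The $O(d)$ coefficients are independent, so their total variation errors add. The bounds on $\tau_N$ and on the output follow from the construction. ∎

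#### A.1.2 Analysis of Algorithm 1

**Lemma 2 (One correction).** *Let $\bar\theta$ be a fixed $a$-pilot, and put*
$$
\varepsilon=n^{-a},\qquad \Lambda=\max_{j\le\bar j}\sqrt{d_j}\,\min\{\varepsilon,d_j^{-\beta}\}.
$$
*Let $\tilde b$ be obtained by applying $\mathbb G_{N_0}$ to i.i.d. observations at $\bar\theta$, and let $y$ be the output of Algorithm 1. For each fixed $f$ with $\|f\|\le1$, w.o.p.*
$$
\big|\big\langle f,\ y-\theta^*+J_V^{-1}(\tilde b-PG(\bar\theta))\big\rangle\big|\le C\sqrt R\,\tau_1+r_n,
$$
*where $r_n\preceq d^{-\beta}+\varepsilon^2+n^{-1/2}(\Lambda+n^{-\kappa/2})$.*

*Proof.* Apply Lemma 1 successively, conditionally on the past. At negligible cost in total variation, we may assume that all outputs of $\mathbb G$ are exactly Gaussian.

**Step 1: The recursion.** Put $\Delta=\theta^*-\bar\theta$. For $j>j(a)$ we have $Q_j\Delta=Q_j\theta^*$. The definition of a pilot and (1) therefore give
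$$
|Q_j\Delta|_q\le C\min\{\varepsilon,d_j^{-\beta}\},\qquad\|(I-P)\Delta\|\le Cd^{-\beta}. \tag{5}
$$
It follows that $P\Delta\in\mathcal K/2$. For the second constraint of $\mathcal K$, use (5) when $q=\infty$. When $q=2$, use $|Q_j\Delta|_\infty\le C$ and $\lambda=1/R$.

Let $\Xi(\theta)=G(\theta)-J(\theta-\theta^*)$. By Assumption 1,
$$
\|\Xi(\theta)-\Xi(\theta')\|\le L\max\{|\theta-\theta^*|_q,|\theta'-\theta^*|_q\}\,\|\theta-\theta'\|.
$$
In particular, $\|\Xi(\bar\theta)\|\le C\varepsilon^2$. For $u\in\mathcal K$ define
$$
\mathcal E(u)=\sum_{j\le\bar j}\frac{P\,\Xi(\bar\theta+\lambda Q_ju)-P\,\Xi(\bar\theta-\lambda Q_ju)}{2\lambda}.
$$
This map is odd. For $u,u'\in\mathcal K$ it satisfies
$$
\|\mathcal E(u)-\mathcal E(u')\|\le\sum_{j\le\bar j}h_j\|Q_j(u-u')\|,\qquad h_j\preceq\varepsilon+\sqrt{d_j/n}. \tag{6}
$$
Its Lipschitz constant on $\mathcal K$ is thus at most $\bar h=\sum_jh_j\preceq\varepsilon+n^{-\kappa/2}$, which tends to zero.

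The operator $F=I-\gamma J_V$ on $V$ has norm at most $\rho_0=\sqrt{1-\mu^2/L^2}$. For large $n$, $\rho:=\rho_0+\gamma\bar h\le(1+\rho_0)/2<1$. The algorithm now reads
$$
u_{t+1}=\Pi_{\mathcal K}\big[Fu_t-\gamma\mathcal E(u_t)-\gamma PG(\bar\theta)-\gamma\xi_t\big],\qquad\xi_t=\tau_0g_0+\tau_1g_{t+1}.
$$
Here $g_0,\dots,g_R$ are independent standard Gaussian vectors in $V$, and $\tilde b=PG(\bar\theta)+\tau_0g_0$.

**Step 2: An odd comparison process.** Define
$$
e_0=0,\qquad e_{t+1}=Fe_t-\gamma\mathcal E(\Pi_{\mathcal K}e_t)-\gamma\xi_t .
$$
The set $\mathcal K$ is convex and symmetric, so $\Pi_{\mathcal K}$ is odd and nonexpansive. Hence $e_t$ is an odd function of $g=(g_0,\dots,g_R)$, with Lipschitz constant at most $\gamma\tau/(1-\rho)$.

An odd real function $\Phi(g)$ with Lipschitz constant $l$ has mean zero. Gaussian concentration therefore gives
$$
\mathbb P\big(|\Phi(g)|>l\sqrt R\big)\le2e^{-R/2}. \tag{7}
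$$
Apply (7) to $\langle Q_j\phi,e_t\rangle$ for all $\phi\in\mathcal B_j$, $j\le\bar j$ and $t\le R$. By (1), w.o.p.
$$
|Q_je_t|_\infty\le C\tau\sqrt{Rd_j}\preceq n^{-\kappa/2}\qquad\text{for all }j,t .
$$
On this event every $e_t$ lies in $\mathcal K/2$, so $z_t:=e_t+P\Delta$ lies in $\mathcal K$.

**Step 3: Comparison with the algorithm.** On the same event,
$$
z_{t+1}=\Pi_{\mathcal K}\big[Fz_t-\gamma\mathcal E(e_t)+\gamma PJP\Delta-\gamma\xi_t\big].
$$
Also $G(\bar\theta)=-J\Delta+\Xi(\bar\theta)$. Subtracting the two recursions gives
$$
\|u_{t+1}-z_{t+1}\|\le\rho\|u_t-z_t\|+\gamma\big\|\mathcal E(z_t)-\mathcal E(e_t)-PJ(I-P)\Delta+P\Xi(\bar\theta)\big\| .
$$
Since $z_t-e_t=P\Delta$, the bounds (5) and (6) yield
$$
\|\mathcal E(z_t)-\mathcal E(e_t)\|\le\sum_jh_j\|Q_j\Delta\|\preceq\varepsilon^2+n^{-1/2}\Lambda .
$$
The factor $\rho^R$ is negligible, so w.o.p.
$$
\|u_R-e_R-P\Delta\|\preceq d^{-\beta}+\varepsilon^2+n^{-1/2}\Lambda. \tag{8}
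$$

**Step 4: Linearization.** Unrolling the recursion for $e_t$ gives
$$
e_R=-(I-F^R)J_V^{-1}\tau_0g_0-\gamma\tau_1\sum_{t<R}F^{R-1-t}g_{t+1}-\gamma\sum_{t<R}F^{R-1-t}\mathcal E(\Pi_{\mathcal K}e_t).
$$
The second and third terms are odd functions of $g$, with Lipschitz constants at most $C\tau_1$ and $C\bar h\tau$. The term containing $F^R$ is odd with a negligible Lipschitz constant. By (7), w.o.p.
$$
|\langle f,e_R+J_V^{-1}\tau_0g_0\rangle|\le C\sqrt R\,(\tau_1+\bar h\tau)+\text{negligible}.
$$
Finally,
$$
y-\theta^*=(u_R-e_R-P\Delta)+e_R-(I-P)\Delta .
$$
Combining the last two displays with (5), (8) and $\varepsilon\le\Lambda$ proves the lemma. ∎

We will use the bounds
$$
\Lambda\le\varepsilon^{1-1/(2\beta)}\quad\text{if }\beta>1/2,\qquad\Lambda\le d^{1/2-\beta}\quad\text{if }\beta\le1/2. \tag{9}
$$
The first follows from $\min\{\varepsilon,d_j^{-\beta}\}\le\varepsilon^{1-1/(2\beta)}d_j^{-1/2}$, and the second is immediate.

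#### A.1.3 Construction of the pilot

**Lemma 3.** *For $0<a<\beta/(2\beta+1)$, iteration (2) satisfies $\|x_R-\theta^*\|\le Cn^{-a}$ w.o.p. If $\beta>1/2$, the point $\bar\theta$ in Step 3 of Algorithm 2 is w.o.p. a $(\chi/2)$-pilot with $q=\infty$.*

*Proof.* Write $j=j(a)$. By (1), $P_j\theta^*\in\mathcal C_a$ and $\|G(P_j\theta^*)\|\le Cn^{-a}$. The map $x\mapsto x-\gamma P_jG(x)$ is a $\rho_0$-contraction on $\mathcal C_a$. Hence
$$
\|x_{t+1}-P_j\theta^*\|\le\rho_0\|x_t-P_j\theta^*\|+Cn^{-a}+\gamma\|P_j(\hat G(x_t)-G(x_t))\| .
$$
By Lemma 1, the last term is w.o.p. $\preceq n^{a/(2\beta)-1/2}$, which is polynomially smaller than $n^{-a}$. This proves the first claim.

For the second claim, say that $y$ has *accuracy $w$* if $|\langle f,y-\theta^*\rangle|\preceq n^{-w}$ w.o.p. for each fixed unit vector $f$, with constants independent of $f$. Step 1 of Algorithm 2 produces accuracy $1/4$.

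Suppose $y$ has accuracy $w\le1/2$, and let $a=\chi w$. By (1), w.o.p.
$$
|P_{j(a)}(y-\theta^*)|_\infty\preceq n^{a/(2\beta)-w}.
$$
This is polynomially smaller than $n^{-a}$, because $\chi<2\beta/(2\beta+1)$. Therefore $\Pi_{\mathcal C_a}y=P_{j(a)}y$ is w.o.p. an $a$-pilot.

Condition on this pilot. By Lemmas 1 and 2, (9) and $d^{-\beta}\le n^{-1/2}$, the next output has accuracy $\min\{2a,1/2\}$. By induction, Step 2 ends with accuracy $1/2$. The preceding paragraph with $w=1/2$ completes the proof. ∎

#### A.1.4 Averaging the Gaussian conversions

Gaussian conversion inflates the variance by a power of $R$. Averaging over subsamples removes the inflation.

**Lemma 4.** *For fixed $f\in V$ with $\|f\|\le C$, conditionally on $\bar\theta$,*
$$
\mathbb E\Big(\frac1M\sum_{r=1}^M\langle f,\tilde b_r\rangle-\frac1{n_0}\sum_{k=1}^{n_0}\Gamma_k(f)\Big)^2\le\frac C{nR^2}.
$$

*Proof.* Regard an observation as the vector $z=(X^i,W^i)_{i\in[m]}$. Let $\varphi(z_1,\dots,z_{N_0})$ be the mean of $\langle f,\mathbb G_{N_0}\rangle$ over the internal randomness and a uniformly random ordering of the arguments. Then $|\varphi|\le n^{C_0}$ for a constant $C_0$. By Lemma 1,
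$$
\operatorname{Var}\varphi\le\operatorname{Var}\langle f,\tilde b_1\rangle\le CR^{14}/n .
$$

Let $U$ be the complete U-statistic with kernel $\varphi$. Given the data, the variables $\langle f,\tilde b_r\rangle$ are i.i.d. with mean $U$. Their average therefore differs from $U$ by at most $CR^{14}/(Mn)=C/(nR^2)$ in mean square.

Put $\varphi_1(z)=\mathbb E\varphi(z,Z_2,\dots,Z_{N_0})-\mathbb E\varphi$. In the Hoeffding decomposition [16], the variance of the order-$l$ part of $U$ is $\binom{N_0}{l}/\binom{n_0}{l}\le(N_0/n_0)^l$ times that of $\varphi$. Thus
$$
\mathbb E\Big(U-\mathbb E\varphi-\frac{N_0}{n_0}\sum_k\varphi_1(Z_k)\Big)^2\le\Big(\frac{N_0}{n_0}\Big)^2\operatorname{Var}\varphi\le\frac C{nR^2}.
$$

It remains to identify $\varphi_1$. Mix the observation law with a point mass at $z$, with weight $t=n^{-C_0-4}$. The mixture satisfies the hypotheses of Lemma 1. Up to a negligible error, the mean of $\varphi$ under the mixture is therefore
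$$
(1-t)\,\mathbb E\Gamma(f)+t\,\Gamma_z(f),
$$
where $\Gamma_z$ is $\Gamma$ evaluated at $z$. Expanding the product measure shows that the same mean equals
$$
\mathbb E\varphi+tN_0\varphi_1(z)+O(t^2n^{C_0+2}).
$$
Moreover, $\mathbb E\varphi-\mathbb E\Gamma(f)$ is negligible. Dividing by $t$ gives
$$
N_0\varphi_1(z)=\Gamma_z(f)-\mathbb E\Gamma(f)+O(n^{-2})
$$
uniformly in $z$, and the lemma follows. ∎

#### A.1.5 Proofs of Theorems 3 and 4 and Corollary 1

*Proof of Theorem 3.* Every quantity in (3) is bounded by a power of $n$. Events of negligible probability can therefore be ignored when computing second moments. By Lemma 3, we may condition on an $a$-pilot with $a=\chi/2>1/4$.

By (9) and the choice of $\kappa$, the remainder in Lemma 2 is $O(n^{-1/2-c})$. Also
$$
\tau_1^2\le \frac{C(\bar j+1)R^{25}}{\lambda^2n}\le \frac{C}{nR^4}.
$$
Each tuple in Step 4 is marginally an i.i.d. sample at $\bar\theta$. Lemma 2 and a union bound give, w.o.p. for all $r$,
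$$
\langle v,y_r\rangle-\psi=-\langle\alpha_V,\tilde b_r-PG(\bar\theta)\rangle+O\big(1/(R\sqrt n)\big).
$$
Since $\|\alpha_V\|\le\|v\|/\mu$, averaging over $r$ and applying Lemma 4 proves (3). The risk bound follows from
$$
\mathbb E_\theta\Gamma(f)^2\le mB^3\|f\|^2. \tag{10}
$$

Now fix a problem satisfying Assumption 2. We have $PJ^*(\alpha-\alpha_V)=0$, so strong monotonicity gives
$$
\|\alpha-\alpha_V\|\le(L/\mu)\|(I-P)\alpha\|\to0 .
$$
Given $\eta>0$, choose a continuous $\alpha'$ with $\|\alpha-\alpha'\|\le\eta$. Let $T_n=\sqrt n(\hat\psi-\psi)$, and let $T_n'$ be $\sqrt n$ times the leading term of (3) with $\alpha'$ in place of $\alpha_V$. By (3) and (10), $\limsup_n\mathbb E(T_n-T_n')^2\le C\eta^2$.

Given $\bar\theta$, the summands of $T_n'$ are bounded, centered and i.i.d. By Assumption 2, their variance converges in probability to $\operatorname{Var}_{\theta^*}\Gamma(\alpha')$. Hence $T_n'$ converges in distribution to the centered normal law with this variance, and its second moment converges too. Letting $\eta\to0$ proves both limits. ∎

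*Proof of Theorem 4.* Convergence in distribution and of second moments implies that the variables $T_n^2$ are uniformly integrable. By (3), $|\mathbb ET_n|\le C/\log^2n$.

The $K$ normalized errors are independent copies of $T_{\lfloor n/K\rfloor}$, and $\sqrt K$ times their mean tends to zero. Uniform integrability gives the Lindeberg condition for this triangular array, and the weak law of large numbers for its squares. Both limits follow, and Slutsky's lemma gives the coverage. ∎

*Proof of Corollary 1.* Add a player $0$ who does not affect the population. Give her an independent uniform covariate $X^0$ and the residual $W^0=\theta^0(X^0)-c_0h$. Her expected gradient is $\theta^0-c_0H(\theta)$, so her equilibrium predictor is the constant $c_0H(\theta^*)$.

The new off-diagonal block of the derivative has norm at most $c_0L$. For small $c_0$, the enlarged problem therefore satisfies Assumptions 1 and 2 with adjusted constants. Apply Theorem 3 with $v=(1/c_0,0,\dots,0)$. The adjoint equation has solution $(1/c_0,(J^*)^{-1}\nabla H(\theta^*))$, which gives the stated variance. ∎

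#### A.1.6 Proof of Theorem 5

Fix a smooth profile $w$ and $r>0$. Let $\Upsilon(\theta)\in[0,1]$ be a smooth function of $\|\theta-\theta^*\|^2$ that equals one near $\theta^*$ and vanishes when $\|\theta-\theta^*\|\ge r$. Put $b_t=G(\theta^*+tw)$. Define $\mathcal D_t(\theta)$ by multiplying the law of player $i$ by
$$
1-\Upsilon(\theta)\,b_t^i(X^i)\,\frac{W^i-\mathbb E_\theta[W^i\mid X^i]}{\Sigma_\theta^i(X^i)} .
$$
By Assumption 3, this factor tends to one uniformly as $t\to0$. It preserves the covariate law and changes the expected gradient to
$$
G_t(\theta)=G(\theta)-\Upsilon(\theta)b_t .
$$
The gradient of $\Upsilon$ is bounded and Lipschitz, and $\|b_t\|=O(|t|)$. So Assumption 1 holds with constants tending to the original ones. For small $t$ the equilibrium is $\theta^*+tw$, and $\psi_t=\psi+t\langle v,w\rangle$.

We have $\dot b_t=J(\theta^*+tw)w\to Jw$ in $\mathcal H$. Uniformly in $\theta$, the Fisher information of one observation is
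$$
(1+o(1))\,\Upsilon(\theta)^2\sum_i\int\frac{(\dot b_t^i)^2}{\Sigma_\theta^i}\qquad\text{as }t\to0 .
$$
Put $I(w)=\sum_i\int((Jw)^i)^2/\Sigma_{\theta^*}^i$ and let $\delta>0$. By Assumption 3 and dominated convergence, the information is at most $I(w)+\delta$ for every $\theta$, once $r$ and then $t$ are small. The score of a protocol is a sum of martingale differences, so its total information is at most $n(I(w)+\delta)$.

The van Trees inequality [17] bounds the Bayes risk for $\psi_t$ below by $\langle v,w\rangle^2$ divided by the sum of the mean Fisher information and the information of the prior. A smooth prior rescaled to $[-c/\sqrt n,c/\sqrt n]$ has information $O(n/c^2)$. The limit in the theorem is therefore at least
$$
\frac{\langle v,w\rangle^2}{I(w)+\delta}=\frac{\langle\alpha,Jw\rangle^2}{I(w)+\delta}.
$$

At equilibrium $\mathbb E[W^i\mid X^i]=0$, so $\sigma^2=\sum_i\int(\alpha^i)^2\Sigma^i_{\theta^*}$. Since $J$ is invertible and smooth profiles are dense, $Jw$ can approximate $(\Sigma_{\theta^*}^i\alpha^i)_i$ arbitrarily well. Such a choice, with small $\delta$, makes the ratio at least $\sigma^2-\eta$.

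For attainment, take any $t_n\to0$. The derivatives at the perturbed equilibria converge to $J$ in operator norm, and $\mathcal D_{t_n}(\theta)\to\mathcal D(\theta)$ in total variation, uniformly in $\theta$. Expansion (3) is uniform. The last part of the proof of Theorem 3 thus applies along this sequence and gives $n\,\mathbb E_{t_n}(\hat\psi-\psi_{t_n})^2\to\sigma^2$. ∎

### A.2 Rough equilibria

#### A.2.1 Proof of Theorem 6

**Step 1: A chain of hidden directions.** Choose a player for whom $v^i\ne0$. Give all other players independent fair outcomes, and drop the player index. There is a smooth function $u_k$, supported in one half of the cube, with $|u_k|\le1$ and $c_v:=\langle v,u_k\rangle>0$.

Let $k\ge1$. Divide the cube into $D$ dyadic cells. In the other half, select disjoint groups $I_0,\dots,I_{k-1}$ of $\lfloor D/(2k)\rfloor$ cells each. In cell $l$ place a rescaled copy $\varphi_l$ of a fixed nonzero smooth bump, supported inside the cell, with $|\varphi_l|\le1$. For independent uniform signs $\zeta$ and $\omega_l$, define
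$$
u_j=\sum_{l\in I_j}\omega_l\varphi_l\quad(j<k),\qquad T(\theta)=\zeta r\,u_0+\frac12\sum_{j=1}^k\langle u_{j-1},\theta\rangle\,u_j,\qquad r=c_0D^{-\beta}.
$$

The $u_j$ have disjoint supports and are bounded by one. Hence $|T(\theta)|\le1/2$ on $\Theta$, and the linear part of $T$ has norm at most $1/2$. The number $\varrho=\|u_j\|^2/2$ is the same for all $j<k$ and is at least $c/k$. The fixed point is
$$
\theta^*=\zeta r\sum_{j=0}^k\varrho^ju_j ,
$$
and it is reached from zero in $k+1$ iterations. Its Hölder norm is at most $CrD^{\beta}$. For small $c_0$, all these problems are affine and belong to $\mathfrak D_2$.

For $j<k$, Bessel's inequality gives $\mathbb E\langle v,u_j\rangle^2\le\|v\|^2/D$. With prior probability tending to one as $D\to\infty$, we thus have
$$
\zeta\psi\ge r\varrho^kc_v/2. \tag{11}
$$

**Step 2: Information decays along the chain.** Fix a protocol, and include its internal randomness in the transcript. At time $t$ the regression function is $\sum_{j=0}^kS_{j,t}u_j$, where
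$$
S_{0,t}=\zeta r,\qquad S_{j,t}=\tfrac12\langle u_{j-1},\theta_t\rangle\quad(j\ge1).
$$
Let $\mathbb P$ be the joint law of the signs and the transcript. Let $\mathbb Q_j$ be the corresponding law when the terms with index at least $j$ are deleted from the regression function. Put
$$
F_j=\sum_{t=1}^n\sum_{i=j}^k\mathbb E_{\mathbb P}S_{i,t}^2 .
$$
A sign with mean $y$ has Kullback–Leibler divergence at most $y^2$ from a fair sign. Since the supports are disjoint, the chain rule gives
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_j)\le F_j. \tag{12}
$$

Let $j\le i<k$. Under $\mathbb Q_j$, the signs in group $I_i$ are independent of the transcript. Given the transcript, $\langle u_i,\theta_t\rangle$ is then a Rademacher sum. Its squared coefficients total at most $1/D$, because $|\langle\varphi_l,\theta_t\rangle|\le1/D$. Consequently
$$
\mathbb E_{\mathbb Q_j}\exp\big(D\langle u_i,\theta_t\rangle^2/4\big)\le\sqrt2 .
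$$
The variational inequality $\mathbb E_{\mathbb P}\Phi\le\mathrm{KL}(\mathbb P\|\mathbb Q_j)+\log\mathbb E_{\mathbb Q_j}e^\Phi$ and (12) now give
$$
\mathbb E_{\mathbb P}S_{i+1,t}^2\le(F_j+1)/D .
$$
Summing over $i$ and $t$, with $\vartheta=kn/D$, we obtain
$$
F_{j+1}\le\vartheta(F_j+1),\qquad0\le j<k. \tag{13}
$$
Also $F_0=nr^2+F_1$. If $\vartheta\le1/2$, it follows that $F_0\le2nr^2+1$ and
$$
F_k\le2nr^2\vartheta^k+3\vartheta .
$$

**Step 3: Testing.** Take the smallest admissible $D$ with $D\ge C_1n^{(k+1)/(k+2\beta)}$. Since $\beta<1/2$, we have $\vartheta\to0$. Moreover,
$$
nr^2\vartheta^k\le c_0^2k^kC_1^{-(k+2\beta)}.
$$
For large $C_1$ and $n$, this gives $F_k\le1/50$. By (12) and Pinsker's inequality, $\mathbb P$ and $\mathbb Q_k$ are within total variation distance $1/10$.

Under $\mathbb Q_k$, reversing $\zeta$ and all the $\omega_l$ leaves the distribution map unchanged. So $\zeta$ is independent of the transcript under $\mathbb Q_k$. Under $\mathbb P$, the event $\zeta\hat\psi\le0$ therefore has probability at least $2/5$. Together with (11),
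$$
\mathbb P\big(|\hat\psi-\psi|\ge r\varrho^kc_v/2\big)\ge2/5-o(1).
$$
Some fixed choice of signs satisfies the same bound. Since $r\asymp n^{-\beta(k+1)/(k+2\beta)}$, the claim follows for $k\ge1$.

For $k=0$, take $T(\theta)=\zeta ru_0$, where $u_0$ is the fixed smooth function and $r=c/\sqrt n$. Then $F_0=c^2$, and the same testing argument applies for small $c$. ∎

#### A.2.2 Proof of Proposition 1

Use the preceding construction with $k=1$ and $r=0$. Then $\theta^*=0$, so the problems lie in $\mathfrak D_2$ for every $s$, and
$$
\alpha=v+\tfrac12c_vu_0 .
$$
Here $F_0=F_1$, so (13) gives $F_0\le2n/D$ whenever $D\ge2n$. For fixed $n$, the total variation distance between $\mathbb P$ and $\mathbb Q_0$ thus tends to zero as $D\to\infty$.

Under $\mathbb Q_0$, the function $u_0$ is symmetric and independent of the transcript. Hence $\|\hat\alpha-\alpha\|\ge c_v\|u_0\|/2$ with probability at least $1/2$. The norm $\|u_0\|$ is bounded below independently of $D$, which proves the claim. ∎

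#### A.2.3 Proof of Theorem 7

The lower bound follows from Theorem 6. Take $k$ arbitrarily large if $\beta<1/2$, and $k=0$ otherwise. For $\beta>1/2$ the upper bound is Theorem 3.

Let $\beta\le1/2$, so that $q=2$. By Lemma 3, iteration (2) gives an $a$-pilot w.o.p. for any $a<\beta/(2\beta+1)$. Run Algorithm 1 once, with $\tilde b$ computed from $N_0$ fresh observations, and return $\langle v,y\rangle$. Lemmas 1 and 2 and (9) give, w.o.p.,
$$
|\langle v,y\rangle-\psi|\preceq n^{-1/2}+d^{-\beta}+n^{-2a}+n^{-1/2}d^{1/2-\beta}\preceq n^{-(1-\kappa)\beta}+n^{-2a}.
$$
The estimator is bounded by a power of $n$, so the same bound holds for its root mean squared error. Finally, $2\beta/(2\beta+1)\ge\beta$. Taking $\kappa$ small and $a$ close to $\beta/(2\beta+1)$ gives error $O(n^{-\beta+\eta})$ for every $\eta>0$. ∎
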